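# Risk-Aversion Along a Single Run: A Harmonic Law for Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse agent experiences one sequence of rewards, so its guarantees should hold along that sequence. We ask whether, in an infinite-armed bandit with bounded rewards and an unknown distribution of arms, the risk of the collected rewards can be made to converge to the optimal value. For the average reward this can be done almost surely. We show that for mean-variance it cannot: every algorithm has a distribution of arms on which it converges to the optimum with probability zero.

We then solve the problem exactly for every continuous risk criterion that is concave under mixtures, when the optimal value is known. The best guaranteed probability of convergence is $1/H_n$, where $H_n$ is the harmonic number and $n$ counts the maximal convex subsets of the optimal level set. When the optimal value is unknown, it is exactly $2/3$ for variance minimisation with Bernoulli arms, and exactly $1/H_{d-1}$ for conditional value-at-risk with $d$ reward values. For an arbitrary continuous criterion, the optimum can be matched almost surely on all instances if and only if the criterion is quasi-convex.

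## 1 Introduction

Risk matters most when a sequence of decisions cannot be repeated. A clinical trial or an investment is run once, and an average over hypothetical runs says little about the run that takes place.

Gokhale, Mittal and Agarwal [1] study risk when there are too many arms to try them all. They measure the mean-variance of the collected rewards, as in Sani et al. [2], and compare it with the top $\rho$ fraction of arms, as in Roy Chaudhuri and Kalyanakrishnan [3]. Their algorithm ExpExpSS is tuned to $\rho$ and to the horizon $T$, and has expected regret $O(T^{-\alpha})$ for $\alpha<1/3$. They aim for good performance whatever the distribution of arms. Under variance minimisation, they also report fluctuations in the algorithms that they compare with ExpExpSS.

This raises a basic question. Can one algorithm, left to run, eventually match every quantile along its own sequence of rewards? For the average reward, such almost sure optimality goes back to Robbins [4], and it holds for infinitely many Bernoulli arms with an unknown distribution [5]. We show that it fails under mean-variance and conditional value-at-risk (CVaR), and we determine exactly how much of it survives.

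The obstruction is as follows. Nearly optimal arms can be of several kinds, such as steady arms with a low mean and steady arms with a high mean. Changing kind makes the reward history volatile, however late the change occurs, so a successful run changes kind only finitely often. Yet rarer and better arms keep appearing, and the agent must settle on a kind that keeps supplying them.

In this paper, we first state the problem and propose two algorithms. We then give the exact trade-off between converging to the optimum and staying bounded away from it, for continuous concave criteria with a known optimal value. For mean-variance and CVaR we obtain the exact trade-off without that knowledge. All results concern the limit $T\to\infty$, and all proofs are in the appendices.

## 2 Notation

Rewards lie in a known compact set $\mathcal X\subseteq[0,1]$. Let $\mathcal M$ be the set of laws on $\mathcal X$. We identify a law with its distribution function and use the distance $\|F-G\|=\int_0^1|F(z)-G(z)|\,dz$. Then $\mathcal M$ is compact and has diameter at most 1.

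The arms have laws $v_1,v_2,\dots$, drawn independently from a distribution $Q$ on $\mathcal M$ called the *reservoir*. In round $t$, a possibly randomised algorithm pulls an old or a new arm $I_t$ and receives a fresh sample $Z_t$ from $v_{I_t}$. We write $\hat F_T$ for the empirical law of $Z_1,\dots,Z_T$.

A *criterion* is a continuous function $U:\mathcal M\to\mathbb R$, with smaller values preferred. Convexity always refers to mixtures of laws. In particular, $U$ is *quasi-convex* if every set $\{U\le c\}$ is convex. The negative mean and the entropic risk are quasi-convex. Our main examples are

$$MV(F)=\sigma^2(F)-\gamma\mu(F),\qquad \gamma\ge0, \tag{2.1}$$

$$CVaR_\alpha(F)=\min_{m\in\mathcal X}g_m(F),\qquad g_m(F)=-m+\alpha^{-1}E_F(m-Z)_+,\quad 0<\alpha<1. \tag{2.2}$$

The second is minus the mean of the worst $\alpha$ fraction of rewards [7]. Both are concave. For mean-variance this follows from

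$$MV\Big(\sum_j\lambda_jG_j\Big)=\sum_j\lambda_jMV(G_j)+\sum_{i<j}\lambda_i\lambda_j\big(\mu(G_i)-\mu(G_j)\big)^2. \tag{2.3}$$

Finally, $[n]=\{1,\dots,n\}$ and $H_n=1+\frac12+\dots+\frac1n$.

## 3 Problem Statement

For $0<\rho<1$, the *margin* of the top $\rho$ fraction of arms is $U_\rho=\inf\{u:Q(U\le u)\ge\rho\}$. The optimal value is $U^*=\lim_{\rho\downarrow0}U_\rho$, the essential infimum of $U$ under $Q$. Define

$$R_{\rho,T}=U(\hat F_T)-U_\rho,\qquad R_T=U(\hat F_T)-U^*. \tag{3.1}$$

For $U=MV$, the first quantity is the quantile regret of [1].

- A run **succeeds** if $\limsup_T R_T\le0$. Equivalently, $\limsup_T R_{\rho,T}\le0$ for every $\rho$.
- A run is **trapped** if $\liminf_T R_T>0$. Its cumulative regret $TR_T$ then grows linearly.

Any other run approaches the optimum and leaves it again infinitely often. For concave $U$, Lemma 1 below gives $\liminf_T R_T\ge0$ almost surely, so success means $U(\hat F_T)\to U^*$.

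A pair $(p,\delta)\in[0,1]^2$ is *attainable* on a class of reservoirs if one algorithm satisfies

$$P(\text{success})\ge p\quad\text{and}\quad P(\text{trapped})\le\delta \tag{3.2}$$

on every reservoir in the class. Our goal is to find all attainable pairs.

## 4 Proposed Algorithms

Both algorithms repeat the subsample, explore and exploit pattern of ExpExpSS in phases of growing length. What is new is the choice of the arm to exploit. Ties are broken by the smallest index.

### 4.1 HarmonicSS

This algorithm takes nonempty closed sets $C_1,\dots,C_n\subseteq\mathcal M$, which represent the kinds of arm, and a number $0\le p\le1/H_n$. It counts how often each kind wins a phase, and follows a randomly favoured kind among the $k$ most frequent winners.

The number $k$ is drawn once. Its weights are

$$w_k=\frac{p}{k+1}\quad(1\le k<n),\qquad w_n=p. \tag{4.1}$$

These sum to $pH_n$, and the remaining probability is added to $k=1$.

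**Algorithm 1: HarmonicSS**

```
draw independently: k as above, a uniformly random ordering π of [n],
                    and ξ uniform on [0,1]
N[j] ← 0 for every label j in [n]
for r = 1, 2, ... do
    draw r new arms and pull each r times
    a_r ← the one whose empirical law has the smallest U   (the winner)
    ℓ_r ← the label j whose C_j is nearest to that empirical law
    N[ℓ_r] ← N[ℓ_r] + 1
    j_r ← the first in π among the k labels with the largest N[j]
    b_r ← the latest winner with label j_r   (a_r if there is none)
    pull b_r for L_r = ⌈exp((r + ξ)²)⌉ rounds
end
```

### 4.2 MarginSS

This algorithm is given $\rho$. Like NewAlgo2 of [1], it keeps re-estimating the margin, but it abandons its arm only on clear evidence. Let $\varepsilon_r=\max\{|U(F)-U(G)|:\|F-G\|\le2r^{-1/3}\}$, which tends to zero.

**Algorithm 2: MarginSS**

```
b ← a new arm
for r = 1, 2, ... do
    draw r new arms; pull each of them, and b, r times
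    score each of these r + 1 arms by U of the law of these r rewards
    if at least 3ρr/4 new arms have score < score(b) − 2ε_r then
        b ← a new, untested arm
    end
    pull b for ⌈exp(r²)⌉ rounds
end
```

## 5 Theoretical Analysis

This section presents the main theorem and two complements. Define

$$\mathcal H_n=\big\{(p,\delta)\in[0,1]^2:\ p(H_n-1)\le\min(\delta,\,1-p)\big\},\qquad \mathcal H_\infty=\{0\}\times[0,1]. \tag{5.1}$$

The maximal convex subsets of a level set $\{U=c\}$ are called its *pieces*.

**Theorem 1 (Harmonic law).** *Let $U$ be continuous and concave, and let $c$ be a value of $U$. Let $n\in\{1,2,\dots,\infty\}$ be the number of pieces of $\{U=c\}$. On the class of reservoirs with $U^*=c$, the attainable pairs are exactly $\mathcal H_n$. In particular, the largest success probability that can be guaranteed is*

$$1/H_n,$$

*read as $0$ when $n=\infty$.*

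The only possible values are therefore $1,\frac23,\frac6{11},\frac{12}{25},\dots$ and $0$. Each unit of guaranteed success probability costs $H_n-1$ units of worst-case probability of being trapped. The converse holds even if an arm's law is revealed at its first pull, so better estimation cannot help. The proof is in Appendix A.

The next theorem needs neither concavity nor knowledge of $U^*$.

**Theorem 2.** *Let $U$ be continuous, and consider the class of all reservoirs.*

*(a) If $U$ is a minimum of $n$ continuous quasi-convex criteria, every pair in $\mathcal H_n$ is attainable. In particular, a quasi-convex criterion admits almost sure success.*

*(b) If $U$ is not quasi-convex, every attainable pair lies in $\mathcal H_2$. In particular, $p\le2/3$.*

The obstruction disappears if we average over runs, or if we fix one quantile.

**Theorem 3.** *Let $U$ be continuous. The following hold on every reservoir.*

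*(a) HarmonicSS with $n=1$ and $C_1=\mathcal M$ satisfies $E|R_T|\to0$.*

*(b) Under MarginSS with input $\rho$, the regret $R_{\rho,T}$ almost surely converges to a nonpositive limit. For $U=MV$, almost surely $\max(R_{\rho,T},0)=O(\sqrt{\log\log T/T})$, with a random constant.*

Taking $\rho=1/K$ and the uniform reservoir on $K$ given arms shows that almost sure success is always possible with finitely many arms. The obstruction thus needs both a criterion that is not quasi-convex and infinitely many arms. Theorems 2 and 3 are proved in Appendices B and C.

## 6 Results

This section applies the analysis to the criteria (2.1) and (2.2).

### 6.1 Unknown Distribution

**Theorem 4.** *On the class of all reservoirs, with $U^*$ unknown, the attainable pairs are exactly $\mathcal H_n$ for the following values of $n$.*

| Criterion | Reward set $\mathcal X$ | $n$ | Best guaranteed success probability |
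|---|---|---|---|
| $MV$, $\gamma\ge1$ | $\{0,1\}$ | $1$ | $1$ |
| $MV$, $0\le\gamma<1$ | $\{0,1\}$ | $2$ | $2/3$ |
| $MV$, any $\gamma\ge0$ | at least three values | $\infty$ | $0$ |
| $CVaR_\alpha$ | exactly $d\ge2$ values | $d-1$ | $1/H_{d-1}$ |
| $CVaR_\alpha$ | infinite | $\infty$ | $0$ |

For example, with ratings on a five-point scale, the value for CVaR is $12/25$ at every level $\alpha\in(0,1)$. The proof is in Appendix D.

### 6.2 Mean-Variance

For mean-variance, the value zero is reached on a single reservoir. Moreover, optimality in expectation can force fluctuations of the largest possible size.

**Theorem 5.** *Let $U=MV$.*

*(a) Let $\mathcal X=[0,1]$ and $\gamma\ge0$. Every algorithm has a reservoir on which it succeeds with probability zero, and under which the mean-variance of an arm is uniform on $[-\frac\gamma4,-\frac\gamma4+\frac1{32}]$. The same holds for Gaussian arms with means in $[0,1]$ and variances at most $1/16$.*

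*(b) Let $\mathcal X=\{0,1\}$ and $0\le\gamma<1$. Suppose an algorithm satisfies $\limsup_TE[R_{\rho,T}]\le0$ for every $\rho$ and every reservoir. Then on some reservoir with $U^*=0$,*

$$\limsup_{T\to\infty}MV(\hat F_T)=\frac{(1-\gamma)^2}{4}=\max_{F\in\mathcal M}MV(F)\qquad\text{almost surely.} \tag{6.1}$$

In part (a) the algorithm may know every margin $U_\rho$ in advance, and the Gaussian parameter ranges are those of the experiments in [1]. In part (b), the entire reward history comes arbitrarily close to the worst possible mean-variance infinitely often. Algorithms meeting its hypothesis exist by Theorem 3(a). The proof is in Appendix E.

## 7 Related Works

### 7.1 Risk-Aversion

Sani et al. [2] identified the last term of (2.3) as a risk created by exploration. Vakili and Zhao [8] proved lower bounds on the expected mean-variance regret. Cassel et al. [6] study general criteria of the empirical reward law. They use the worst limit point of the criterion along a run to define an infinite-horizon oracle, and our notion of success is based on the same quantity. These works have finitely many arms. The infinite-armed formulation is that of [1], whose guarantee is in expectation, for one quantile and one horizon.

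### 7.2 Infinite-Armed

The reservoir model is studied by Berry et al. [9]. For the average reward, Herschkorn et al. [5] obtain almost sure optimality with Bernoulli arms, and QRM2 [3] has sublinear expected regret for all quantiles at once. Pilliat [10] gives time-uniform guarantees on the rank of a recommended arm, a setting in which changing arms carries no penalty. To our knowledge, neither the failure of almost sure optimality under risk-aversion nor the optimal probabilities have appeared before.

### 7.3 Learning in the Limit

Our converse is related to hypothesis testing with finitely many errors [11]. Its prefix construction adapts the locking-sequence argument of Blum and Blum [12]. Hierarchies of success probabilities are known in inductive inference [13] and in computation on infinite objects [14]. Harmonic sums arise from similar balancing arguments in task systems [15] and in the secretary problem with an unknown number of candidates [16]. Instances whose best action changes with the time scale are used in [17] for extreme bandits. None of these results is assumed in our proofs.

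## 8 Conclusion

With infinitely many arms, a risk-averse agent generally cannot guarantee both continued improvement and a stable reward history. For continuous concave criteria with a known optimum, one geometric count determines the exact trade-off.

The results are asymptotic and worst-case. The hard reservoir depends on the algorithm and contains no exactly optimal arm, and a trapped run may be only slightly suboptimal. When the optimum is unknown, we have determined the trade-off for quasi-convex criteria and for the cases in Theorem 4. Its exact form for a general concave criterion remains open.

## A Proof of Theorem 1

Sections A.1 to A.4 assume only that $U$ is continuous. Since $\mathcal M$ is compact, $U$ is then bounded and uniformly continuous.

### A.1 Concentration

Let $\bar F_T=\frac1T\sum_{t\le T}v_{I_t}$.

**Lemma 1.** *For every algorithm and every $\varepsilon>0$,*

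$$P\big(\|\hat F_T-\bar F_T\|>2\varepsilon\big)\le2\lceil1/\varepsilon\rceil e^{-2T\varepsilon^2}.$$

*Consequently, $\|\hat F_T-\bar F_T\|\to0$ almost surely.*

*Proof.* Put $m=\lceil1/\varepsilon\rceil$. Suppose two distribution functions $F,G$ differ by at most $\varepsilon$ at the points $i/m$, $0\le i<m$. They agree at 1. By monotonicity, on $[\frac im,\frac{i+1}m]$ we have $|F-G|\le\varepsilon+F(\frac{i+1}m)-F(\frac im)$. Integrating gives $\|F-G\|\le2\varepsilon$.

Given the arm laws, the variables $\mathbf 1\{Z_t\le z\}-v_{I_t}(z)$ are martingale differences with conditional range of length 1. Apply the Azuma–Hoeffding inequality at the $m$ grid points. The last assertion follows by Borel–Cantelli. ∎

The same bound applies to $r$ fresh pulls of one arm. Taking $\varepsilon=r^{-1/3}$, a union bound and Borel–Cantelli give the following for both of our algorithms.

**(E)** Almost surely, for all large $r$, every empirical law formed in phase $r$ is within $2r^{-1/3}$ of the law of its arm.

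### A.2 The Guarantee of HarmonicSS

Say that $C_1,\dots,C_n$ *cover level $c$* if their union contains $\{U=c\}$ and $U\le c$ on the convex hull $K_j$ of each set $C_j\cap\{U=c\}$.

**Proposition 1.** *On every reservoir, HarmonicSS is trapped with probability at most $p(H_n-1)$. If its sets cover level $U^*$, it succeeds with probability at least $p$.*

*Proof.* Write $c=U^*$. All limits below hold almost surely.

*Phase lengths.* Let $\tau_r=\sum_{q\le r}q^2+\sum_{q<r}L_q$ be the number of rounds before exploitation starts in phase $r$. For an absolute constant $B$,

$$\tau_r\le B\exp\big((r-1+\xi)^2\big). \tag{A.1}$$

Hence $\tau_r/L_r\to0$. During phase $r\ge2$, the fraction of rounds so far spent exploring is at most $r^3/L_{r-1}$, which also tends to zero.

*Winners.* Every arm has risk at least $c$. For $\eta>0$, the probability that phase $r$ draws no arm of risk at most $c+\eta$ decays geometrically in $r$. Borel–Cantelli and (E) give

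$$U(v_{a_r})\to c. \tag{A.2}$$

Let $S$ be the set of labels that win infinitely often, and put $s=|S|\ge1$.

*If $j_r\in S$ for all large $r$, the run is not trapped.* In this case the phase in which $b_r$ won tends to infinity, so $U(v_{b_r})\to c$. At the end of phase $r$ we have $\|\bar F_T-v_{b_r}\|\le\tau_r/L_r$. Thus $R_T\to0$ along the phase ends.

*If the sets cover level $c$ and $j_r$ eventually equals some $j\in S$, the run succeeds.* Let $G$ be a limit of $v_{a_r}$ along a sequence of phases with $\ell_r=j$. By (A.2), $U(G)=c$, so $G$ lies in some $C_i$. By (E), the empirical laws of these winners also tend to $G$. They are at least as close to $C_j$ as to $C_i$, so $G\in C_j$ and hence $G\in K_j$.

By compactness, $\operatorname{dist}(v_{b_r},K_j)\to0$. Since $K_j$ is convex and the exploration fraction vanishes,

$$\operatorname{dist}(\bar F_T,K_j)\le\frac1T\sum_{t\le T}\operatorname{dist}(v_{I_t},K_j)\to0.$$

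Lemma 1 and the bound $U\le c$ on $K_j$ give $\limsup_T R_T\le0$.

*Probabilities.* The sequence $(\ell_r)$ depends only on the exploration of fresh arms, so it is independent of $(k,\pi)$. Condition on it. For large $r$, the ranking by counts has $S$ in its first $s$ places, followed by the other labels in a fixed order.

If $k<s$, then eventually $j_r\in S$. If $k\ge s$, the top $k$ labels eventually form a fixed set containing $S$. Then $j_r$ is eventually constant, and its final value lies in $S$ with probability $s/k$. The success probability is therefore at least

$$\sum_{k=s}^nw_k\frac sk=ps\Big(\sum_{k=s}^{n-1}\frac1{k(k+1)}+\frac1n\Big)=p.$$

Trapping requires $k>s$, so the extra probability placed on $k=1$ does not contribute to it. Its probability is at most

$$\sum_{k=s}^nw_k\Big(1-\frac sk\Big)=p(1+H_n-H_s)-p\le p(H_n-1).\qquad∎$$

### A.3 An Elimination Lemma

The next lemma is the core of the converse. It allows countably many coordinates for use in Appendix E. For Theorem 1, one coordinate suffices.

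Let $\Sigma=\prod_i[n_i]$ be a finite or countable product. For each sequence $x=(x_1,x_2,\dots)$ of letters from $\Sigma$, let $P_x$ be a law for the reward sequence. Assume that

$$|P_x(A)-P_y(A)|\le T2^{-L} \tag{A.3}$$

whenever $x$ and $y$ share their first $L$ letters and the event $A$ depends on the first $T$ rewards. Let $J^i_T\in[n_i]$ be measurable functions of the first $T$ rewards, and put

$$q_{ij}(x)=P_x\big(J^i_T=j\text{ for all large }T\big).$$

**Lemma 2.** *For any numbers $\theta_i>0$, there are a sequence $x$ and nonempty sets $S_i\subseteq[n_i]$ such that, for every $i$:*

*(a) the $i$-th coordinate of $x_l$ lies in $S_i$ for all large $l$;*

*(b) if $|S_i|\ge2$, then $\sum_{j\in S_i}q_{ij}(x)\le\theta_i$;*

*(c) $\sum_{j\notin S_i}q_{ij}(x)\ge\theta_i(H_{n_i}-H_{|S_i|})$.*

*Proof.* Put $f_{ijt}(y)=P_y(J^i_T=j\text{ for all }T\ge t)$, so that $q_{ij}=\sup_tf_{ijt}$.

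We maintain a finite word $u$, initially empty, and sets $S_i$, initially $[n_i]$. A sequence is *admissible* if it begins with $u$ and all its later letters lie in $\prod_iS_i$. Process the countably many triples $(i,j,t)$ one at a time. If $j\in S_i$ and $|S_i|\ge2$, take one of the following two steps.

1. *Some admissible $y$ has $f_{ijt}(y)<\theta_i/|S_i|$.* Then for some finite $t'$,
$$P_y\big(J^i_T=j\text{ for }t\le T\le t'\big)<\theta_i/|S_i|.$$
By (A.3), this remains true for every sequence sharing a sufficiently long prefix with $y$. Extend $u$ to such a prefix.

2. *Every admissible $y$ has $f_{ijt}(y)\ge\theta_i/|S_i|$.* Delete $j$ from $S_i$.

After each triple, whether or not a step was taken, append to $u$ one letter from $\prod_iS_i$.

The words $u$ determine an infinite sequence $x$. The admissible sets are nested, and $x$ belongs to all of them. Each $S_i$ changes finitely often, which proves (a) for its final value.

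Suppose the final $S_i$ has at least two elements and contains $j$. Then every triple $(i,j,t)$ led to step 1. Since the sets only shrink, $f_{ijt}(x)<\theta_i/|S_i|$ holds with the final $S_i$, for all $t$. This proves (b).

Finally, a symbol $j$ deleted when the set had $s$ elements satisfies $q_{ij}(x)\ge\theta_i/s$. Summing over $s=|S_i|+1,\dots,n_i$ proves (c). ∎

### A.4 Hard Reservoirs

Laws $G_1,\dots,G_n$, with $n\ge2$, form a *conflict set at level $c$* if each has $U(G_j)=c$ and every mixture of them with at least two positive weights has $U>c$. Such laws are necessarily distinct.

Let $\bar G$ be their average. For $x\in[n]^{\mathbb N}$, define the reservoir $Q_x$ as follows. An arm has *depth* $l\ge1$ with probability $2^{-l}$, and its law is then

$$(1-2^{-l})G_{x_l}+2^{-l}\bar G. \tag{A.4}$$

These laws have risks above $c$ that tend to $c$. Thus $U^*=c$.

Fix an algorithm, and let $P_x$ be the law of its rewards on $Q_x$. Couple two runs by using the same depths and the same randomness. If $x$ and $y$ share $L$ letters, the runs agree until an arm of depth greater than $L$ is pulled. This happens within $T$ rounds with probability at most $T2^{-L}$. Hence (A.3) holds, even if arm laws are revealed when pulled.

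**Lemma 3.** *Suppose $x_l\in S$ for all large $l$. The following hold almost surely on $Q_x$.*

*(a) If the run succeeds, then $\hat F_T\to G_j$ for some $j\in S$.*

*(b) If the run is not trapped, then some $G_j$ with $j\in S$ is a limit point of $\hat F_T$.*

*Proof.* Averaging the weights in (A.4) over the first $T$ pulls gives a probability vector $\lambda_T$ with $\bar F_T=\sum_j\lambda_{T,j}G_j$.

Consider any sequence of times along which $\limsup R_T\le0$. By Lemma 1 and the conflict property, every limit point of $\lambda_T$ along it is a unit vector $e_j$. If $j\notin S$, then $x_l=j$ for only finitely many $l$, so the $j$-th weight in (A.4) is bounded away from 1 over all depths. Therefore $j\in S$. This proves (b).

On success, the argument applies to the whole sequence. The bounded sequence $\lambda_T$ then has finitely many limit points and steps of size $O(1/T)$, so it converges. This proves (a). ∎

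**Proposition 2.** *If there is a conflict set of size $n$ at level $c$, then every pair attainable on the reservoirs with $U^*=c$ lies in $\mathcal H_n$.*

*Proof.* Let an algorithm attain $(p,\delta)$. We may assume $p>0$. Fix $0<\theta<p$, and let $J_T$ be the index of the $G_j$ nearest to $\hat F_T$. Apply Lemma 2 with one coordinate to obtain $x$ and $S$.

By Lemma 3(a), $\sum_{j\in S}q_j(x)\ge p>\theta$. Lemma 2(b) then forces $|S|=1$. By Lemma 3(b), a run on which $J_T$ settles outside $S$ is trapped. Lemma 2(c) therefore gives

$$\theta(H_n-1)\le P_x(\text{trapped})\le\min(\delta,1-p).$$

Let $\theta\uparrow p$. ∎

### A.5 From Pieces to Conflict Sets

Now let $U$ be concave. By Zorn's lemma, every point of $\{U=c\}$ lies in a piece. Pieces are closed, by continuity and maximality.

**Lemma 4.** *If $C_1,\dots,C_n$ are distinct pieces of $\{U=c\}$ and $n\ge2$, there is a conflict set of size $n$ at level $c$.*

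*Proof.* Choose a dense sequence $(F_{j,m})_{m\ge1}$ in $C_j$, and set $G_j=\sum_m2^{-m}F_{j,m}\in C_j$. By concavity and continuity, every countable mixture of points of $\{U=c\}$ has $U\ge c$.

Suppose a mixture $G$ of $G_1,\dots,G_n$ has $U(G)=c$ and gives positive weight to two indices $i\ne j$. Let $F$ be any mixture of some $F_{i,m}$ and some $F_{j,m'}$. Both occur in $G$ with positive weight. Hence for small $\eta>0$ we can write $G=\eta F+(1-\eta)F'$, where $F'$ is a countable mixture of points of $\{U=c\}$. Concavity gives

$$c\ge\eta U(F)+(1-\eta)c,$$

so $U(F)=c$. By density, $U=c$ on every segment from $C_i$ to $C_j$. The union of these segments is the convex hull of $C_i\cup C_j$, contradicting maximality. ∎

We can now prove Theorem 1. If $n$ is finite, the pieces cover level $c$. Every $(p,\delta)\in\mathcal H_n$ has $p\le1/H_n$ and is attained by Proposition 1. The converse is trivial for $n=1$, and follows from Lemma 4 and Proposition 2 for $n\ge2$.

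If $n=\infty$, the converse applies with every finite size and forces $p=0$. The pair $(0,0)$ is attained by Proposition 1 with the single set $C_1=\mathcal M$. ∎

## B Proof of Theorem 2

(a) Let $U=\min_jh_j$, with each $h_j$ continuous and quasi-convex. The closed sets $C_j=\{h_j=U\}$ have union $\mathcal M$. On the convex hull of $C_j\cap\{U=c\}$ we have $U\le h_j\le c$. Thus the same sets cover every level. Discard the empty ones, which can only enlarge $\mathcal H_n$, and apply Proposition 1.

(b) There are laws $F,F'$ and a point $G$ on the segment between them with $U(G)>c:=\max(U(F),U(F'))$. Within this segment, take the connected component of $\{U>c\}$ that contains $G$. Its two endpoints form a conflict set at level $c$. Apply Proposition 2. ∎

## C Proof of Theorem 3

(a) Here $b_r=a_r$. For $T\ge3$, put $y=\sqrt{\ln T}>1$ and choose $r$ with $r-1+\xi<y\le r+\xi$. The variable $\zeta=y-(r-1+\xi)$ is uniform on $(0,1]$.

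Since $T\le L_r$, all but at most $\tau_r$ of the first $T$ pulls are of $a_r$. By (A.1),

$$\|\bar F_T-v_{a_r}\|\le\tau_r/T\le Be^{(y-\zeta)^2-y^2}\le Be^{-\zeta y}.$$

The right side has expectation at most $B/y\to0$. Also $r\ge y-1\to\infty$. By (A.2) and Lemma 1, $R_T\to0$ in probability. Since $R_T$ is bounded, $E|R_T|\to0$.

(b) We have $Q(U<U_{\rho/2})\le\rho/2$ and $Q(U\le U_\rho)\ge\rho$. By (E), Hoeffding's inequality and Borel–Cantelli, almost surely every sufficiently late phase has three properties:

- every score is within $\varepsilon_r$ of the true risk;
- fewer than $3\rho r/4$ of the $r$ new arms have risk below $U_{\rho/2}$;
- at least $3\rho r/4$ of them have risk at most $U_\rho$.

In such a phase, every arm counted by the test has strictly smaller risk than $b$. Hence $b$ is kept if its risk is at most $U_{\rho/2}$.

The successive candidates for $b$ can be drawn in advance as an independent sequence from $Q$. Almost surely, infinitely many of them have risk at most $U_{\rho/2}$. There are therefore only finitely many replacements.

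Let $v$ be the law of the final arm. If $U(v)>U_\rho$, this arm would be replaced in any late phase with $4\varepsilon_r<U(v)-U_\rho$. So $U(v)\le U_\rho$.

At most $1+\sqrt{\ln T}$ phases begin by time $T$. The final arm thus receives all but $O(\log^{3/2}T)$ pulls, and $U(\hat F_T)\to U(v)$. For mean-variance, apply the law of the iterated logarithm to the rewards and squared rewards of this arm. This is valid because that law holds simultaneously for countably many arms. ∎

## D Proof of Theorem 4

*Mean-variance with Bernoulli arms.* Here $MV=\mu(1-\gamma-\mu)$. For $\gamma\ge1$ it is monotone in $\mu$, hence quasi-convex, and Theorem 2(a) applies.

For $\gamma<1$ it is strictly concave, with an interior maximum at $(1-\gamma)/2$. Each of the two closed intervals on either side of this point meets every level set at most once. They therefore cover every level, and Proposition 1 attains $\mathcal H_2$. Theorem 2(b) gives the converse.

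*Mean-variance with at least three values.* Three points $(z,z^2)$ are never collinear, so the possible pairs of first and second moments contain an open set. Through any point of this set passes a curve $E Z^2=\mu^2+\gamma\mu+c$. It supplies infinitely many laws with $MV=c$ and distinct means.

By (2.3), any $n\ge2$ of these laws form a conflict set. Proposition 2 forces $p=0$, and Proposition 1 with $C_1=\mathcal M$ attains $(0,0)$.

*CVaR.* Let $\mathcal X=\{z_1<\dots<z_d\}$. Each $g_m$ is affine and $g_{z_1}$ is constant. Hence the $d-1$ criteria $\min(g_{z_1},g_{z_2}),g_{z_3},\dots,g_{z_d}$ are quasi-convex. Their minimum is $CVaR_\alpha$, so Theorem 2(a) attains $\mathcal H_{d-1}$.

The converse is trivial for $d=2$. For $d\ge3$, put $z=(z_1+z_2)/2$. For $2\le j\le d$, let $G_j$ place mass

$$\beta_j=\alpha\,\frac{z_j-z}{z_j-z_1}\in(0,\alpha)$$

on $z_1$ and the rest on $z_j$. The function $m\mapsto g_m(G_j)$ has slope $-1+\beta_j/\alpha<0$ on $(z_1,z_j)$ and slope $-1+1/\alpha>0$ beyond $z_j$. Its unique minimiser is $z_j$, where its value is $-z$.

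A mixture with two positive weights therefore has $g_m>-z$ for every $m\in\mathcal X$. Since the minimum in (2.2) is attained, $G_2,\dots,G_d$ form a conflict set at level $-z$. Proposition 2 gives the converse.

If $\mathcal X$ is infinite, this construction works with any $d$ of its points and forces $p=0$. The pair $(0,0)$ is attained as before. ∎

## E Proof of Theorem 5

**(a)** Let $n_i=i+1$ for $i\ge1$, and give $\Sigma=\prod_i[n_i]$ the product topology. Choose a continuous injection

$$\phi:\Sigma\to\Big[\tfrac14,\ \tfrac14+\tfrac1{32(1+\gamma)}\Big],$$

for instance by the Cantor construction with $n_i$ disjoint closed subintervals at step $i$.

For $x\in\Sigma^{\mathbb N}$, generate an arm as follows. Draw $V$ uniformly from $(0,1]$, define the depth $l$ by $2^{-l}<V\le2^{1-l}$, and set

$$\mu=\phi(x_l),\qquad \sigma^2=\gamma\big(\mu-\tfrac14\big)+\tfrac V{32}\le\tfrac1{16}.$$

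The rewards are $\mu\pm\sigma$ with equal probability, and so lie in $[0,1]$. In the Gaussian version they are $N(\mu,\sigma^2)$. In both cases the arm has $MV=-\gamma/4+V/32$, and (A.3) holds by the same coupling as before.

Let $\hat\mu_T$ be the average reward and $\bar\mu_T=\frac1T\sum_{t\le T}\mu_{I_t}$. Apply the strong law for martingale differences of bounded variance to the centred versions of $Z_t$ and $Z_t^2$. Almost surely, $\hat\mu_T-\bar\mu_T\to0$ and

$$R_T=\frac1{32T}\sum_{t\le T}V_{I_t}+W_T+o(1),\qquad W_T=\frac1T\sum_{t\le T}(\mu_{I_t}-\bar\mu_T)^2. \tag{E.1}$$

Let $D_{ij}$ be the image under $\phi$ of the letters whose $i$-th coordinate is $j$. For fixed $i$ these sets are compact and disjoint, so their mutual distances are at least some $\kappa_i>0$. Let $J^i_T$ be the index $j$ for which $D_{ij}$ is nearest to $\hat\mu_T$.

Apply Lemma 2 with $\theta_i=1/H_{n_i}$. The resulting single sequence $x$ satisfies

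$$\sum_{j\in S_i}q_{ij}(x)\le1/H_{n_i}\qquad\text{for every }i. \tag{E.2}$$

For $|S_i|\ge2$ this is Lemma 2(b). For $|S_i|=1$ it follows from Lemma 2(c) and $\sum_jq_{ij}(x)\le1$.

Fix $i$ and consider a successful run on this reservoir. Both nonnegative terms in (E.1) tend to zero. Let $\lambda_{T,j}$ be the fraction of the first $T$ pulls whose arm has its mean in $D_{ij}$. Then

$$W_T\ge\kappa_i^2\sum_{j<j'}\lambda_{T,j}\lambda_{T,j'}.$$

So every limit point of $\lambda_T$ is a unit vector. Its steps tend to zero, and hence $\lambda_{T,j}\to1$ for one $j$. Since also $W_T\ge\lambda_{T,j}\operatorname{dist}(\bar\mu_T,D_{ij})^2$, we get $J^i_T=j$ for all large $T$.

If $j\notin S_i$, Lemma 2(a) shows that the arms with mean in $D_{ij}$ have bounded depth. Their values of $V$ are then bounded away from zero, so the first term in (E.1) could not vanish. Thus $j\in S_i$.

By (E.2), the success probability is at most $1/H_{i+1}$. This holds for every $i$, so it is zero.

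**(b)** Letting $\rho\downarrow0$ in the hypothesis gives $\limsup_TE[R_T]\le0$. Concavity and Lemma 1 give $\liminf_TR_T\ge0$ almost surely. By Fatou's lemma, the algorithm is trapped with probability zero on every reservoir.

The Bernoulli laws $G_1$ and $G_2$ with means $0$ and $1-\gamma$ form a conflict set at level $0$. We build $x\in\{1,2\}^{\mathbb N}$ for the reservoir (A.4) in stages. At stage $m$, let $u$ be the current word, and take $j=1$ for odd $m$ and $j=2$ for even $m$.

Put $y=ujjj\cdots$. By Lemma 3(b) with $S=\{j\}$, the law $G_j$ is $P_y$-almost surely a limit point of $\hat F_T$. So for some finite $t_m$, the event

$$A_m=\big\{\|\hat F_T-G_j\|<1/m\text{ for some }m\le T\le t_m\big\}$$

has $P_y(A_m)>1-2^{-m}$. Append copies of $j$ to $u$, at least one, until (A.3) guarantees this inequality for every continuation.

For the resulting $x$, Borel–Cantelli shows that almost surely all but finitely many $A_m$ occur. Both $0$ and $1-\gamma$ are then limit points of $\hat\mu_T$. The steps of $\hat\mu_T$ tend to zero, so $(1-\gamma)/2$ is also a limit point. Finally, $MV(\hat F_T)=\hat\mu_T(1-\gamma-\hat\mu_T)$, and this expression has its maximum $(1-\gamma)^2/4$ at that point. ∎
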